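\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{times}

\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\one{{\mathbf 1}}
\def\eps{\varepsilon}
\def\ovH{\overline{H}}
\def\unH{\underline{H}}
\def\re{\operatorname{Re}}
\def\Pf{\noindent{\it Proof.$\;\;$}}
\def\qed{\hfill$\diamond$\medskip}

\begin{document}
\pagestyle{plain}

\title{Sharp dimension thresholds for the existence of entropy rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Sch\"onhuth showed that a discrete random source has an entropy rate if its
evolution dimension is finite, and hence if its dimension is finite. We
determine how far these hypotheses can be relaxed to growth conditions. Let
$r(t)$ and $e(t)$ be the dimension and the evolution dimension that are visible
on words of length $t$. Every source of infinite dimension has $r(t)\ge t+1$.
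For every finite alphabet $\Sigma$ and all $0<\alpha<\beta\le\log|\Sigma|$ we
construct a source with $e(t)=r(t)=t+1$ for all $t$ whose lower and upper
entropy rates are $\alpha$ and $\beta$. Its mean letter frequencies diverge as
well, although the deterministic sources of the same growth are the Sturmian
sequences. We also prove that entropy rate exists if $t-e(t)$ is unbounded
above and $r(t)$ is subexponential, and we show that both conditions are sharp.
In particular, no nondecreasing, unbounded bound on $e(t)$ alone implies the
existence of entropy rate.
\end{abstract}

\section{Introduction}

A non-stationary random source need not have an entropy rate. Sch\"onhuth
\cite{Schoenhuth} proved that upper and lower entropy rate are Lipschitzian in
total variation, and he deduced that they agree for all sources of {\em finite
evolution dimension}. These sources, introduced in \cite{Faigle07}, are the
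ones whose shifts span a finite-dimensional space of measures. They include the
sources of {\em finite dimension} \cite{Heller65}, whose conditional laws given
finite pasts span a finite-dimensional space. Hidden Markov sources and quantum
random walks are of this kind.

\medskip
Both hypotheses say that an infinite matrix of word probabilities has finite
rank. If only words of length $t$ are observed, one obtains finite ranks
$e(t)\le r(t)$ for every source, and the hypotheses say that $e$ resp.~$r$ is
bounded. We ask whether slow growth would do as well. There is reason to expect
so. For a source that emits one fixed sequence, $e(t)=r(t)$ is the number of
its subwords of length $t$. By the theorem of Morse and Hedlund \cite{Morse38}
this number is bounded or at least $t+1$. The sequences attaining $t+1$ are the
Sturmian ones, in which every word has a frequency \cite{Morse40,Coven73}. For
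uniformly recurrent sequences, frequencies continue to exist at every slope
below $2$ \cite{Boshernitzan}.

\medskip
Our main result is that random sources have no such margin. The gap between
bounded $r$ and $r(t)\ge t+1$ is still there. However, there are sources with
$r(t)=t+1$ for all $t$ which have neither letter frequencies nor an entropy
rate, and their lower and upper entropy rates can be any numbers
$0<\alpha<\beta\le\log|\Sigma|$. So an upper bound on $r$ guarantees an entropy
rate only if it forces finite dimension. Likewise, a nondecreasing upper bound
on $e$ guarantees an entropy rate only if it forces finite evolution dimension.
A joint condition on $e$ and $r$ does reach into infinite evolution dimension,
and we show that each of its two parts is sharp.

\medskip
Section \ref{sec.prelim} contains the definitions and the gap for $r$. The main
construction is in section \ref{sec.main}. Section \ref{sec.exist} gives the
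existence theorem, the examples which limit it, and a comparison with earlier
work. Section \ref{sec.conclusion} lists open questions. The proofs of two
lemmata are deferred to the appendix.

\section{Random sources and their dimension profiles}
\label{sec.prelim}

Let $\Sigma$ be a finite alphabet with $|\Sigma|\ge2$, let $\Sigma^*$ be the set
of words, and let $\Box$ be the empty word. We put $\N=\{0,1,\dots\}$. The space
$\Omega=\Sigma^{\N}$ carries the product topology and the shift $T$, and
$x_{<k}=x_0\dots x_{k-1}$ for $x\in\Omega$. A {\em source} is a probability
measure on $\Omega$. We identify it with the function $P:\Sigma^*\to[0,1]$ of
its cylinder probabilities, which is subject only to $P(\Box)=1$ and
$P(v)=\sum_{a\in\Sigma}P(va)$. As in \cite{Schoenhuth} we write
\[
PT^{-k}(v):=\sum_{u\in\Sigma^k}P(uv),\qquad
P_n:=\frac1n\sum_{k=0}^{n-1}PT^{-k}.
\]

\subsection{Entropy rate}

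Let $H^t(P):=-\frac1t\sum_{v\in\Sigma^t}P(v)\log P(v)$. The lower and upper
entropy rates $\unH(P)$ and $\ovH(P)$ are the lower and upper limits of
$H^t(P)$. If they agree, their value $H(P)$ is the entropy rate. It exists for
stationary sources. By \cite[Theorem 3]{Schoenhuth} it exists whenever the
measures $PT^{-k}$, $k\in\N$, span a space of finite dimension.

\subsection{Profiles}

The {\em dimension profile} and the {\em evolution profile} of $P$ are
\begin{align*}
r_P(t)&:=\operatorname{rank}\,\big(P(uv)\big)_{u\in\Sigma^*,\,v\in\Sigma^t},\\
e_P(t)&:=\operatorname{rank}\,\big(PT^{-k}(v)\big)_{k\in\N,\,v\in\Sigma^t}.
\end{align*}
Rows of the second matrix are sums of rows of the first, so
$1\le e_P(t)\le r_P(t)\le|\Sigma|^t$. Columns for $t$ are sums of columns for
$t+1$, so both profiles are nondecreasing. Their suprema are the dimension and
the evolution dimension of $P$.

Part (a) of the next lemma is the classical stabilization argument for automata
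(see \cite{Paz}). Part (b) applies the averaging argument of \cite{Faigle07} to
words of a fixed length.

\begin{lemma}\label{l.gap}
\begin{enumerate}
\item[(a)] If $r_P(t)\le t$ for some $t$, then $P$ has finite dimension.
\item[(b)] If $e_P(t+1)=e_P(t)$, then $\lim_nP_n(v)$ exists for all words $v$
with $|v|\le t$.
\end{enumerate}
\end{lemma}

\Pf
(a) Let $V$ be the span of the functions $P(u\,\cdot)$ on $\Sigma^*$, and let
$K_s\subset V$ consist of those that vanish on $\Sigma^s$. Then
$K_{s+1}\subset K_s$, and $K_s$ has codimension $r_P(s)$. As $r_P(0)=1$, the
hypothesis gives an $s$ with $K_{s+1}=K_s$. If $F\in K_{s+1}$, then
$F(a\,\cdot)\in K_s=K_{s+1}$ for each $a\in\Sigma$, and so $F\in K_{s+2}$. By
induction $K_s=\bigcap_lK_l=\{0\}$.

(b) The column space of the matrix defining $e_P(t)$ consists of bounded
sequences indexed by $k$. Both this space and its image under the shift
$k\mapsto k+1$ lie in the column space for $t+1$. By hypothesis the two column
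spaces are equal. So the shift is a contraction of a finite-dimensional space
in the supremum norm, and its Ces\`aro means converge. Evaluation at $k=0$
gives the claim.
\qed

\section{Sources of minimal growth without entropy rate}
\label{sec.main}

\begin{theorem}[Failure at minimal growth]\label{t.main}
Let $0<\alpha<\beta\le\log|\Sigma|$. There is a source $P$ over $\Sigma$ with
\[
e_P(t)=r_P(t)=t+1\quad(t\in\N),\qquad \unH(P)=\alpha,\qquad \ovH(P)=\beta.
\]
Its conditional probabilities $P(va)/P(v)$ are bounded away from zero, and
$P_n(a)$ diverges for some $a\in\Sigma$.
\end{theorem}

Together with lemma \ref{l.gap}(a) and \cite[Theorem 3]{Schoenhuth} this
identifies all bounds on the dimension profile that imply the existence of
entropy rate.

\begin{corollary}
Let $\psi:\N\to\{1,2,\dots\}$. Every source over $\Sigma$ with $r_P\le\psi$ has
an entropy rate if and only if $\psi(t)\le t$ for some $t$.
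\end{corollary}

The source will alternate between two i.i.d.~sources $A$ and $B$. Entropy
decreases strictly along the segment from the uniform distribution on $\Sigma$
to a point mass. We take the letter distributions of $A$ and $B$ from this
segment, with $H(A)=\beta$ and $H(B)=\alpha$. Both are strictly positive. Put
\[
\delta:=\tfrac12\min_{a\in\Sigma}\min\{A(a),B(a)\},\qquad q:=\delta/4.
\]

A source that alternates at fixed, sparse times needs one countdown for the
passage from $A$ to $B$ and another for the way back. Each adds about $t$ to
the profile. We use one countdown for both passages, with opposite signs. The
rank bound is then automatic, and the work lies in keeping the resulting signed
measure positive.

\subsection{Ladders}

For functions $U,F:\Sigma^*\to\R$ let $(U*F)(v):=\sum_{v=uw}U(u)F(w)$. We call
$U$ {\em tame} if $|U(u)|\le C\delta^{|u|}$ for some $C$. For tame $U$ and
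$\mu\in\{A,B\}$ we put
\[
\Phi_\mu U(v):=\sum_{k=0}^{|v|}\frac{U(v_{<k})}{\mu(v_{<k})}
\quad(v\in\Sigma^*),\qquad
\Phi_\mu U(x):=\sum_{k=0}^{\infty}\frac{U(x_{<k})}{\mu(x_{<k})}
\quad(x\in\Omega).
\]
For both choices of $\mu$ the terms are $O(2^{-k})$. So the series converges
uniformly and $\Phi_\mu U$ is continuous on $\Omega$. Note that
\begin{equation}\label{eq.conv}
(U*\mu)(v)=\Phi_\mu U(v)\,\mu(v).
\end{equation}

A {\em ladder} of height $n\ge0$ is a family of weights $w_a(i,j)\ge0$, for
$a\in\Sigma$, $1\le i\le n$ and $0\le j\le n$, such that $w_a(i,i-1)>0$ and
$w_a(i,j)=0$ for $j<i-1$. Let $W_0$ be the indicator function of $\Box$, and
define
\begin{equation}\label{eq.ladder}
W_i(\Box):=0,\qquad W_i(au):=\sum_{j=0}^nw_a(i,j)W_j(u)\qquad(1\le i\le n).
\end{equation}
Thus $W_i(u)$ is the weight of the paths that start at $i$, read $u$, and reach
$0$ for the first time at the end of $u$. It is zero for $|u|<i$ and positive
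for $|u|=i$. The ladder is {\em tame} if all $W_i$ are.

An {\em extension} is a higher ladder in which the rungs $i\le n$ keep their
weights and have weight zero towards the new rungs. It has the same
$W_0,\dots,W_n$. A tame ladder has tame extensions of every greater height,
since one can add rungs whose only nonzero weights are $w_a(i,i-1)=1$.

\begin{lemma}\label{l.rank}
Let $V$ be a linear combination of the $W_i$ of a ladder, and let
$F=\frac12(A+B)+V*(B-A)$. Then the matrix
$(F(uv))_{u\in\Sigma^*,v\in\Sigma^t}$ has rank at most $t+1$.
\end{lemma}

\Pf
Put $D_i:=W_i*(B-A)$, so that $D_0=B-A$. By (\ref{eq.ladder}),
$D_i(av)=\sum_jw_a(i,j)D_j(v)$ for $i\ge1$. Moreover $A(av)=A(a)A(v)$, and
likewise for $B$. Hence the span of $A,D_0,\dots,D_n$ contains $F$ and all
$F(u\,\cdot)$. Since $(B-A)(\Box)=0$, the function $D_i$ vanishes on words of
length at most $i$. On $\Sigma^t$ only $A$ and the $D_i$ with $i<t$ remain.
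\qed

By (\ref{eq.conv}), adding $U*(B-A)$ to a measure $fA+gB$ subtracts $\Phi_AU$
from the density $f$ and adds $\Phi_BU$ to $g$. We want to remove nearly all of
$f$, and nowhere more than $f$. The following lemma makes this possible on top
of any tame ladder built so far.

\begin{lemma}\label{l.transfer}
Let a tame ladder of height $n$ be given. Let $\mu\in\{A,B\}$, let
$G:\Omega\to(0,\infty)$ be continuous, and let $\eta>0$. There are a tame
extension and a real linear combination $U$ of its functions $W_i$, $i>n$, such
that
\[
U\ge0\ \text{ on }\Sigma^*,\qquad |\Phi_\mu U-G|\le\eta G\ \text{ on }\Omega.
\]
\end{lemma}

The difficulty is that weight which reaches rung $n$ at time $k$ still has to
descend the old ladder. This multiplies its contribution by $\varphi(T^kx)$,
where $\varphi=\Phi_\mu W_n$. Time averages of $\varphi$ depend on $x$, and a
law of large numbers does not help because we need a bound for every $x$. We
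therefore let the new rungs lose weight at a rate proportional to an
approximate copy of $\varphi$. The total contribution then becomes a
telescoping sum. To keep the ladder tame, this has to be achieved by a small
perturbation of a fast downward walk.

\subsection{Proof of lemma \ref{l.transfer}}

We first construct the perturbation on a cycle. Vectors in $\R^p$ are indexed
by $\Z/p\Z$ and are also read as periodic functions on $\Z$. We write $\one$ for
the vector of ones, $\langle f,g\rangle:=\frac1p\sum_if(i)g(i)$, and
$\|f\|:=\langle f,f\rangle^{1/2}$. Let $Q$ be the $p\times p$ matrix with
\[
(Qf)(i)=qf(i)+(1-q)f(i-1).
\]

\begin{lemma}\label{l.cycle}
Let $\varphi,G:\Omega\to(0,\infty)$ be continuous and $0<\eta<\frac12$. There
are $p\ge3$, $d\ge1$ and $b\in\R^p$ with the following property. For all
sufficiently small $\eps>0$ there are $p\times p$ matrices $Q_a$ $(a\in\Sigma)$
with positive entries, and functions $h:\Omega\to\R^p$ and
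$\tilde\varphi,\tilde G:\Omega\to\R$, such that for all $x\in\Omega$
\begin{gather}
Q_a=Q+O(\eps),\qquad h(x)=\one+O(\eps),\label{eq.near}\\
|\varphi(x)-\tilde\varphi(x)|\le\eta\tilde\varphi(x),\qquad
|\tilde G(x)-G(x)|\le\eta G(x),\label{eq.approx}\\
Q_{x_0}h(Tx)=h(x)-\eps^{d+1}\tilde\varphi(Tx)\one,\label{eq.loss}\\
\langle b,h(x)\rangle=\eps^d\tilde G(x).\label{eq.read}
\end{gather}
The implied constants do not depend on $x$.
\end{lemma}

\Pf See appendix \ref{app.cycle}.\qed

\noindent{\it Proof of lemma \ref{l.transfer}.$\;\;$}
It suffices to obtain the error $3\eta G$ for $\eta<\frac12$. The function
$\varphi:=\Phi_\mu W_n$ is continuous and strictly positive. Apply lemma
\ref{l.cycle} and put
\[
\gamma:=\eps^{d+1},\qquad k_0:=\lceil\eps^{-1/2}\rceil.
\]
From now on $p,d,b$ are fixed and $\eps$ is sufficiently small. Implied
constants, and constants called $c,C>0$, are independent of $\eps$, of $x$, of
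the time $k$ and of the number $N$ chosen below. By (\ref{eq.approx}),
$\tilde\varphi$ and $\tilde G$ lie between two such constants.

\medskip\noindent{\em Step 1: evolution on the cycle.}
Fix $x\in\Omega$. Define row vectors by $\pi_0:=\eps^{-d}b$ and
$\pi_{k+1}:=\pi_kQ_{x_k}$, and put
\[
m_k:=\langle\pi_k,\one\rangle,\qquad s_k:=\|\pi_k-m_k\one\|,\qquad
y_k:=\langle\pi_k,h(T^kx)\rangle.
\]
Equations (\ref{eq.read}) and (\ref{eq.loss}) give
\begin{equation}\label{eq.y}
y_0=\tilde G(x),\qquad y_{k+1}=y_k-\gamma m_k\tilde\varphi(T^{k+1}x).
\end{equation}
The matrix $Q$ is normal and doubly stochastic, and its eigenvalues on
$\one^\perp$ have modulus less than $1$. By (\ref{eq.near}) we have
$|y_k-m_k|=O(\eps)(|m_k|+s_k)$. It follows that, for some fixed $\sigma<1$,
\begin{equation}\label{eq.ms}
|m_k-y_k|\le C\eps(|y_k|+s_k),\qquad s_{k+1}\le\sigma s_k+C\eps|y_k|.
\end{equation}

For $k\le k_0$ we have $\|\pi_k\|\le(1+O(\eps))^k\|\pi_0\|=O(\eps^{-d})$. Hence
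\begin{equation}\label{eq.early}
\gamma\sum_{k<k_0}\|\pi_k\|=O(\sqrt\eps),
\end{equation}
and (\ref{eq.y}) yields $y_k=\tilde G(x)+O(\sqrt\eps)$ for $k\le k_0$. By
(\ref{eq.ms}), $s_{k_0}=O(\sigma^{k_0}\eps^{-d}+\eps)=O(\eps)$.

We claim that $y_k>0$ and $s_k\le\sqrt\eps\,y_k$ for all $k\ge k_0$. This holds
for $k_0$. If it holds for $k$, then $m_k=(1+O(\eps))y_k$, so that
\[
(1-C\gamma)y_k\le y_{k+1}\le(1-c\gamma)y_k,\qquad
s_{k+1}\le(\sigma\sqrt\eps+C\eps)y_k\le\sqrt\eps\,y_{k+1}.
\]
This proves the claim. It also shows that $y_k$ and $\pi_k$ tend to zero, and
that
\begin{equation}\label{eq.late}
\pi_k(i)=(1+O(\sqrt\eps))\,m_k>0\quad(k\ge k_0),\qquad
\gamma\sum_{k\ge k_0}\|\pi_k\|=O(1).
\end{equation}
Summing (\ref{eq.y}) we obtain
\begin{equation}\label{eq.telescope}
\gamma\sum_{k\ge k_0}m_k\tilde\varphi(T^{k+1}x)=y_{k_0}
=\tilde G(x)+O(\sqrt\eps).
\end{equation}

\medskip\noindent{\em Step 2: the extension.}
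For $i,j\in\Z$ let $L_a(i,j):=Q_a(i\bmod p,\,j\bmod p)$ if $-1\le j-i\le p-2$,
and $L_a(i,j):=0$ otherwise. Each row and each column of this band meets every
residue class once. So $L_a$ acts on periodic row and column vectors as $Q_a$
does. By (\ref{eq.near}),
\begin{equation}\label{eq.L}
\begin{gathered}
L_a(i,i-1)=1-q+O(\eps),\qquad L_a(i,i)=q+O(\eps),\\
L_a(i,j)=O(\eps)\quad(j>i).
\end{gathered}
\end{equation}
We add $N$ rungs to the ladder, with weights
\[
w_a(n+i,n+j):=\mu(a)L_a(i,j)\qquad(1\le i\le N,\ 0\le j\le N)
\]
and all other new weights zero. Let $E_0,\dots,E_N$ be defined by the recursion
(\ref{eq.ladder}) for the weights $L_a(i,j)$, $1\le i\le N$, $0\le j\le N$. Then
$W_{n+i}=(\mu E_i)*W_n$, since both sides obey the same recursion.

By (\ref{eq.L}), $\sum_jL_a(i,j)q^{-j}\le3q\cdot q^{-i}$ for small $\eps$.
Induction on $|u|$ gives $E_i(u)\le q^{-i}(3q)^{|u|}$. As $3q<\delta$ and $W_n$
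is tame, the extension is tame.

Put $\varphi_i:=\Phi_\mu W_{n+i}$. Then $\varphi_0=\varphi$ and, for
$1\le i\le N$,
\begin{equation}\label{eq.phi}
\varphi_i(x)=\sum_{k\ge0}E_i(x_{<k})\varphi(T^kx)
=\sum_{j=0}^NL_{x_0}(i,j)\varphi_j(Tx).
\end{equation}
The entries $h_i$ of $h$ lie in $[\frac12,2]$, and (\ref{eq.loss}) implies
$L_{x_0}h(Tx)\le(1-c\gamma)h(x)$ entrywise. Induction on $K$, simultaneously for
all $x$ and $0\le i\le N$, therefore gives
\[
\sum_{k=0}^K(1-c\gamma)^{-k}E_i(x_{<k})\le2h_i(x)\le4.
\]
Since $E_i$ vanishes on words shorter than $i$, we get
$\varphi_i\le4(1-c\gamma)^i\max\varphi$. Choose $N>4pk_0$ with
$(1-c\gamma)^N\le\eps$. Then, uniformly in $i$,
\begin{equation}\label{eq.phibound}
\varphi_i=O(1),\qquad \varphi_N=O(\eps).
\end{equation}

\medskip\noindent{\em Step 3: approximation of $G$.}
Fix $x$ again and put $S_k:=\gamma\sum_{i=1}^N\pi_k(i)\varphi_i(T^kx)$. Both
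$S_k$ and $S_{k+1}$ are sums of the terms
\[
\gamma\,\pi_k(i)L_{x_k}(i,j)\varphi_j(T^{k+1}x).
\]
For $S_k$ the range is $1\le i\le N$, $0\le j\le N$, by (\ref{eq.phi}). For
$S_{k+1}$ it is $i\in\Z$, $1\le j\le N$. Within the band of $L_{x_k}$, the only
pair that belongs to the first range alone is $(1,0)$. The pairs that belong to
the second alone are $(N+1,N)$ and fewer than $p^2$ pairs with $i\le0<j$. So
(\ref{eq.L}) and (\ref{eq.phibound}) give
\[
S_k-S_{k+1}=(1-q)\gamma\,\pi_k(1)\varphi(T^{k+1}x)+O(\eps\gamma\|\pi_k\|).
\]
We sum over $k$ and use $S_k\to0$, (\ref{eq.early}) and (\ref{eq.late}):
\[
\frac{S_0}{1-q}=\gamma\sum_{k\ge k_0}m_k\varphi(T^{k+1}x)+O(\sqrt\eps).
\]
The $m_k$ in this sum are positive. Thus (\ref{eq.approx}) and
(\ref{eq.telescope}) imply
\begin{equation}\label{eq.S}
\Big|\frac{S_0}{1-q}-\tilde G(x)\Big|\le\eta\tilde G(x)+O(\sqrt\eps),
\qquad\text{where }\ S_0=\sum_{i=1}^N\eps b(i)\varphi_i(x).
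\end{equation}

Let $\kappa_i:=\eps b(i)$ for $2pk_0<i\le N-2pk_0$, and $\kappa_i:=\eps|b(i)|$
for the other $4pk_0$ indices in $\{1,\dots,N\}$. Define
\[
U:=\frac1{1-q}\sum_{i=1}^N\kappa_iW_{n+i}.
\]
By (\ref{eq.phibound}), $\Phi_\mu U(x)=S_0/(1-q)+O(\eps k_0)$. With
(\ref{eq.S}) and (\ref{eq.approx}) we find, for small $\eps$,
\[
|\Phi_\mu U-G|\le\eta(1+\eta)G+\eta G+O(\sqrt\eps)\le3\eta G.
\]

\medskip\noindent{\em Step 4: positivity.}
We have $(1-q)U=(\mu E)*W_n$ with $E:=\sum_{i=1}^N\kappa_iE_i$, so it suffices to
show $E\ge0$. If $|u|\le k_0$, only indices $i\le k_0$ contribute to $E(u)$, and
these have $\kappa_i\ge0$.

Otherwise write $u=u'u''$ with $|u'|=k_0$. Then
$E(u)=\sum_{j=1}^N\xi_jE_j(u'')$. Here $\xi_j$ is the sum, over all paths in
$\{1,\dots,N\}$ that read $u'$ and end at $j$, of the $L$-weight of the path
times the coefficient $\kappa_i$ of its starting point. Every step has length
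less than $p$. If $j\le pk_0$ or $j>N-pk_0$, all starting points therefore have
$\kappa_i\ge0$, and $\xi_j\ge0$. For the remaining $j$, every path in $\Z$ of
$k_0$ steps that ends at $j$ stays in $\{1,\dots,N\}$. Since
$\kappa_i\ge\gamma\pi_0(i)$, we get $\xi_j\ge\gamma\pi_{k_0}(j)$, where
$\pi_{k_0}$ is computed for any $x$ that begins with $u'$. This is positive by
(\ref{eq.late}).
\qed

\subsection{Proof of theorem \ref{t.main}}

We construct successive extensions of tame ladders, linear combinations $V_j$
of their functions $W_i$ with $i\ge1$, and integers $t_0<t_1<\dots$. We start
with height $0$, $V_0=0$ and $t_0=0$. Put
\[
f_j:=\tfrac12-\Phi_AV_j,\qquad g_j:=\tfrac12+\Phi_BV_j,\qquad
P^{(j)}:=\tfrac12(A+B)+V_j*(B-A).
\]
The induction hypothesis is that $f_j$ and $g_j$ are strictly positive on
$\Sigma^*$ and on $\Omega$.

\medskip\noindent{\em Consequences of the hypothesis.}
By (\ref{eq.conv}), $P^{(j)}(v)=f_j(v)A(v)+g_j(v)B(v)$. In the same formula for
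$va$, the two terms $\pm V_j(va)$ cancel, so that
\begin{equation}\label{eq.step}
P^{(j)}(va)=f_j(v)A(v)\,A(a)+g_j(v)B(v)\,B(a).
\end{equation}
Hence $P^{(j)}$ is a source, and each of its next-symbol distributions is a
convex combination of the letter distributions of $A$ and $B$.

Summing over long continuations of $v$ and using uniform convergence, we see
that $dP^{(j)}=f_j\,dA+g_j\,dB$ on $\Omega$. Put $\lambda_j:=\int f_j\,dA$, so
that $\int g_j\,dB=1-\lambda_j$. Uniform convergence also shows that
$P^{(j)}(v)/(A(v)+B(v))$ lies between two positive constants depending on $j$.
By the law of large numbers and Gibbs' inequality, the uniformly bounded
functions $-\frac1t\log(A(x_{<t})+B(x_{<t}))$ tend to $\beta$ almost surely
under $A$, and to $\alpha$ almost surely under $B$. Treating letter frequencies
in the same way, we get
\begin{equation}\label{eq.limits}
\begin{split}
\lim_{t\to\infty}H^t(P^{(j)})&=\lambda_j\beta+(1-\lambda_j)\alpha,\\
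\lim_{t\to\infty}(P^{(j)})_t(a)&=\lambda_jA(a)+(1-\lambda_j)B(a)
\qquad(a\in\Sigma).
\end{split}
\end{equation}

\medskip\noindent{\em The induction step.}
Let $j$ be odd, $\eta:=1/(5j)$ and $f:=f_{j-1}$. Extend the ladder tamely to a
height $n\ge t_{j-1}$ such that $f(x_{<k})\ge(1-\eta)f(x)$ for all $x\in\Omega$
and $k\ge n$. Lemma \ref{l.transfer}, with $\mu=A$ and $G=(1-3\eta)f$, gives a
further tame extension and a function $U\ge0$. This function vanishes on words
of length at most $n$ and satisfies
\[
(1-4\eta)f\le\Phi_AU\le(1-2\eta)f\quad\text{on }\Omega.
\]
Put $V_j:=V_{j-1}+U$. Then $g_j\ge g_{j-1}$ everywhere, and
$2\eta f\le f_j\le4\eta f$ on $\Omega$. For $|v|\le n$ we have $f_j(v)=f(v)$. For
$|v|>n$ and any $x$ beginning with $v$, the inequality $U\ge0$ gives
\[
f_j(v)\ge(1-\eta)f(x)-\Phi_AU(x)\ge\eta f(x)>0.
\]
So the hypothesis is preserved, and $\lambda_j\le4\eta\le1/j$.

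For even $j$ we exchange the roles of $(A,f)$ and $(B,g)$ and put
$V_j:=V_{j-1}-U$. This gives $\lambda_j\ge1-1/j$. In both cases
$P^{(j)}=P^{(j-1)}$ on words of length at most $t_{j-1}$. Finally, choose
$t_j>t_{j-1}$ such that at $t=t_j$ all quantities in (\ref{eq.limits}) are
within $1/j$ of their limits.

\medskip\noindent{\em The limit.}
Let $P$ be the source which agrees with $P^{(j)}$ on words of length at most
$t_j$, for every $j$. Then $H^{t_j}(P)$ tends to $\alpha$ along odd $j$ and to
$\beta$ along even $j$. By (\ref{eq.step}), every next-symbol distribution of
$P$ lies on the segment between those of $A$ and $B$. So its entries are at
least $2\delta$ and its entropy lies in $[\alpha,\beta]$. By the chain rule
$\alpha\le H^t(P)\le\beta$ for all $t$. Hence $\unH(P)=\alpha$ and
$\ovH(P)=\beta$.

A minor of the matrix $(P(uv))$ involves finitely many words, so it is a minor
for some $P^{(j)}$. Lemma \ref{l.rank} therefore gives $r_P(t)\le t+1$. If
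$A(a)\ne B(a)$, then $P_n(a)$ has both numbers as limit points. This forces
$e_P(1)\ge2$ and, by lemma \ref{l.gap}(b), $e_P(t+1)>e_P(t)$ for all $t\ge1$.
Thus $t+1\le e_P(t)\le r_P(t)\le t+1$.
\qed

\section{Entropy rate of sources with slowly growing evolution profile}
\label{sec.exist}

Unlike $r_P$, the evolution profile can be unbounded and yet grow more slowly
than $t$. In this range, the gap between upper and lower entropy rate is
controlled by
\[
\rho(P):=\liminf_{t\to\infty}\frac1t\log r_P(t)\ \in[0,\log|\Sigma|].
\]

\subsection{An existence theorem}

\begin{theorem}[Existence of entropy rate]\label{t.exist}
Suppose that $\sup_t\,(t-e_P(t))=\infty$. Then $P_n$ converges on every word to
a stationary source $\bar P$, and
\[
H(\bar P)-\rho(P)\le\unH(P)\le\ovH(P)\le H(\bar P).
\]
If in addition $\rho(P)=0$, the entropy rate of $P$ exists and equals
$H(\bar P)$.
\end{theorem}

We need a standard bound on mutual information.

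\begin{lemma}\label{l.info}
If two finitely valued random variables have a joint probability matrix of rank
$r$, their mutual information is at most $\log r$.
\end{lemma}

\Pf See appendix \ref{app.info}.\qed

\noindent{\it Proof of theorem \ref{t.exist}.$\;\;$}
The hypothesis implies $e_P(t+1)=e_P(t)$ for infinitely many $t$. By lemma
\ref{l.gap}(b), $\bar P(v):=\lim_nP_n(v)$ exists for all $v$. It is stationary
because $|P_nT^{-1}(v)-P_n(v)|\le1/n$.

Fix $t\ge1$. Let $(X_k)$ have law $P$, and let $K$ be independent of it and
uniform on $\{0,\dots,n-1\}$. The words $X:=X_0\dots X_{K-1}$ and
$Y:=X_K\dots X_{K+t-1}$ have the joint probabilities $P(uv)/n$. So, for Shannon
entropies of random variables, lemma \ref{l.info} gives
$0\le H(Y)-H(Y|X)\le\log r_P(t)$. Here $H(Y)=tH^t(P_n)$. Let $b_k$ be the
entropy of $X_0\dots X_{k-1}$. Its increments lie in $[0,\log|\Sigma|]$, and
therefore
\[
H(Y|X)=\frac1n\sum_{k=0}^{n-1}(b_{k+t}-b_k)
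=\frac1n\sum_{s=0}^{t-1}(b_{n+s}-b_s)=tH^n(P)+O(t^2/n).
\]
Letting $n\to\infty$ we obtain
\[
H^t(\bar P)-\frac1t\log r_P(t)\le\unH(P)\le\ovH(P)\le H^t(\bar P).
\]
Now let $t\to\infty$ along a sequence that realizes $\rho(P)$.
\qed

\begin{remark}
The two conditions allow infinite evolution dimension. Identify $\Sigma$ with a
cyclic group. Concatenate independent blocks of lengths $\ell_1<\ell_2<\dots$,
each uniform among the words of sum zero, where the starting times $s_j$
satisfy $s_j/\ell_j\to0$. For $\ell_j\le t<\ell_{j+1}$, a window of length $t$
that starts after $s_j$ contains no whole block. Hence $e_P(t)\le s_j+2$ and
$r_P(t)\le|\Sigma|(s_j+1+t)+1=O(t)$. The difference between $PT^{-s_j}$ and the
uniform source is first nonzero at length $\ell_j$, so these differences are
linearly independent.
\end{remark}

\subsection{Examples showing sharpness}

Part (a) below shows that $\sup_t(t-e_P(t))=\infty$ cannot be replaced by any
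finite lower bound, even if $r_P$ grows linearly. Part (b) shows that the loss
$\rho(P)$ is attained for each of its possible positive values, however slowly
$e_P$ grows.

\begin{theorem}\label{t.sharp}
\begin{enumerate}
\item[(a)] For every integer $C\ge1$ there is a source $P$ without entropy rate
such that $e_P(t)=t+1-C$ for $t\ge C$ and $r_P(t)=O(t)$.
\item[(b)] Let $\psi:\N\to\{1,2,\dots\}$ be nondecreasing and unbounded, and let
$0<\rho\le\log|\Sigma|$. There is a source $P$ with $e_P\le\psi$ and
\[
\rho(P)=\rho,\qquad\ovH(P)=\log|\Sigma|,\qquad\unH(P)=\log|\Sigma|-\rho.
\]
\end{enumerate}
\end{theorem}

\Pf
(a) Identify $\Sigma$ with a cyclic group, and let $(Y_k)$ have a law $P'$ as in
theorem \ref{t.main}. Let $X_0\dots X_{C-1}$ be uniform and independent of
$(Y_k)$. Put $X_{k+C}:=X_k+Y_k$, and let $P$ be the law of $(X_k)$. For
$|v|\ge C$ let $\partial v$ be the word of the $|v|-C$ differences
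$v_{i+C}-v_i$. Given $(Y_k)$, any $C$ consecutive symbols of $(X_k)$ are
uniform. So
\[
PT^{-k}(v)=|\Sigma|^{-C}P'T^{-k}(\partial v).
\]
This gives $e_P(t)=e_{P'}(t-C)$ for $t\ge C$, as well as
$(t+C)H^{t+C}(P)=C\log|\Sigma|+tH^t(P')$. If $u$ ends in $s\in\Sigma^C$, then
$\partial(uv)=\partial u\,\partial(sv)$. So for each $s$ the corresponding rows
$P(u\,\cdot)$ span at most $t+1$ dimensions on $\Sigma^t$. Fewer than
$|\Sigma|^C$ words $u$ are shorter than $C$. Hence
$r_P(t)\le|\Sigma|^C(t+2)$.

\medskip
(b) Put $\theta:=\rho/\log|\Sigma|$. Choose integers $\ell_1<\ell_2<\dots$ with
$\ell_j\ge2^j$ and $\psi(\ell_j)\ge j+1$. We define independent processes
$Z^{(j)}$, $j\ge1$. For odd $j$, all symbols are {\em fresh}, that is, uniform
and independent of everything else. For even $j$, take $\omega$ uniform in
$[0,1)$ and an independent, uniformly random map $Y:\Z/\ell_j\Z\to\Sigma$. Call
$k$ {\em marked} if
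$\lfloor(k+1)\theta+\omega\rfloor>\lfloor k\theta+\omega\rfloor$. Let
$Z^{(j)}_k:=Y(\lfloor k\theta+\omega\rfloor)$ for marked $k$, and let the other
symbols be fresh.

Each $Z^{(j)}$ is stationary, and any $\ell_j$ consecutive symbols of it are
independent and uniform. For even $j$, a window of length $t$ shows one of at
most $t+1$ patterns of marks, and the number of marks is within $1$ of
$\theta t$. So the entropy rate of $Z^{(j)}$ is $\log|\Sigma|-\rho$ for even $j$
and $\log|\Sigma|$ for odd $j$.

Choose inductively $n_j\ge j(1+N_1+\dots+N_{j-1})$ such that $H^{n_j}(Z^{(j)})$
is within $1/j$ of this rate, and put $N_j:=jn_j$. Let $(J_k)$ be an independent
Markov chain with $J_0=1$ that moves from $j$ to $j+1$ with probability $1/N_j$
and otherwise stays at $j$. Let $P$ be the law of $X_k:=Z_k^{(J_k)}$, and let
$R_j$ be the law obtained when $J_0=j$ instead.

By stationarity and the Markov property, each $PT^{-k}$ is a mixture of the
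$R_j$. If $\ell_j\ge t$, then $R_j$ is uniform on $\Sigma^t$, as one sees by
conditioning on the chain. Hence
\[
e_P(t)\le1+|\{j:\ell_j<t\}|\le\psi(t),
\]
and $t-e_P(t)\to\infty$.

To bound $r_P(t)$, fix $k$. Condition on $J_0,\dots,J_k$, say with $J_k=j$, and
on the number $l\in\{1,\dots,t\}$ of times in $\{k,\dots,k+t-1\}$ spent at $j$.
Condition also on all ingredients of $Z^{(1)},\dots,Z^{(j)}$ except the fresh
symbols at times $\ge k$. These data determine $X_0\dots X_{k-1}$. Given them,
the next $l$ symbols are fixed at marked positions and fresh elsewhere. They are
followed by an independent word of length $t-l$ with law $R_{j+1}$. There are
at most $t+2$ choices each for $l$, for the pattern of marks, and for this last
law. There are at most $|\Sigma|^{\theta t+1}$ choices for the fixed symbols.
This list of laws does not depend on $k$, and every row $P(u\,\cdot)$ on
$\Sigma^t$ is a linear combination of them. So
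$r_P(t)\le(t+2)^3|\Sigma|^{\theta t+1}$ and $\rho(P)\le\rho$.

The expected fraction of times $k<n_j$ with $J_k\ne j$ is at most
\[
\frac{N_1+\dots+N_{j-1}}{n_j}+\frac{n_j}{N_j}\le\frac2j.
\]
Fano's inequality, applied symbol by symbol, gives
$H^{n_j}(P)-H^{n_j}(Z^{(j)})\to0$. Thus $\ovH(P)=\log|\Sigma|$ and
$\unH(P)\le\log|\Sigma|-\rho$. By theorem \ref{t.exist},
\[
\rho\le\ovH(P)-\unH(P)\le\rho(P)\le\rho,
\]
so equality holds throughout.
\qed

Part (b) and \cite[Theorem 3]{Schoenhuth} have the following consequence.

\begin{corollary}
Let $\psi:\N\to\{1,2,\dots\}$ be nondecreasing. Every source over $\Sigma$ with
$e_P\le\psi$ has an entropy rate if and only if $\psi$ is bounded.
\end{corollary}

\subsection{Comparison with earlier results}

The closest results are those of \cite{Faigle07,Schoenhuth}: for bounded $e_P$,
the means $P_n$ converge in total variation and entropy rate exists. More
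generally, entropy rate exists for asymptotically mean stationary sources
\cite{Gray80}, that is, when $P_n$ converges on every measurable set. Theorem
\ref{t.exist} uses convergence on cylinders only, at the price of the term
$\rho(P)$. It covers all sources of finite dimension. It does not contain the
theorem of \cite{Schoenhuth}, which places no condition on $r_P$. Dimension has
also been studied as a measure of complexity in \cite{Loehr}, where it is shown
to be weakly lower semicontinuous. Our passage to the limit uses the same fact
for $r_P(t)$. We know of no earlier result that relates the growth of unbounded
profiles to the existence of entropy rate.

For a subshift with $c(t)$ words of length $t$, Boshernitzan
\cite{Boshernitzan} proved that minimality and $\liminf_t(c(t)-2t)=-\infty$
imply unique ergodicity. Ormes and Pavlov \cite{Ormes} extended this to orbit
closures of two-sided sequences that are not eventually periodic in both
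directions. Cyr and Kra \cite{Cyr} bounded the number of nonatomic generic
measures at higher slopes. By theorem \ref{t.main}, convergence of frequencies
fails already at $t+1$ when the number of words is replaced by rank.

Two of our tools have familiar relatives. Ladders are weighted versions of the
skip-free chains of queueing theory \cite{Neuts}. Appendix \ref{app.cycle}
approximates a continuous function of a sequence by cascades of stable linear
filters, in the spirit of fading memory approximation \cite{Boyd}.

\section{Conclusion}
\label{sec.conclusion}

As conditions for the existence of entropy rate, neither finite dimension nor
finite evolution dimension can be relaxed to a nondecreasing growth bound on
the corresponding profile that admits further sources. A joint condition on
the two profiles does admit further sources. Two questions remain open.
\begin{itemize}
\item Our proof of theorem \ref{t.main} needs $A$ and $B$ to have full support,
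and so it requires $\alpha>0$. Is there a source with $r_P(t)=t+1$ for all $t$
and $0=\unH(P)<\ovH(P)$?
\item The construction relies on cancellation between the two directions of
switching. Must entropy rate exist if, for all $t$, the matrix defining
$r_P(t)$ has {\em nonnegative} rank at most $t+1$?
\end{itemize}

\appendix

\section{Proof of lemma \ref{l.cycle}}
\label{app.cycle}

We work in the space of continuous complex functions on $\Omega$ with the
supremum norm. For $|\lambda|<1$ put
$R_\lambda F:=\sum_{s\ge0}\lambda^sF\circ T^s$. This is the unique bounded
solution $f$ of $f=\lambda f\circ T+F$, and $R_\lambda$ depends continuously on
$\lambda$ in operator norm. Let $\mathcal Z$ be the set of roots of unity with
positive imaginary part. For $z\in\mathcal Z$ put $\lambda(z):=q+(1-q)z^{-1}$,
so that $|\lambda(z)|<1$.

\medskip\noindent{\em Approximation by filters.}
Let $\mathcal Z'\subset\mathcal Z$ be cofinite. The sequences
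$(\lambda(z)^s)_{s\ge0}$, $z\in\mathcal Z'$, span a dense subspace of $\ell^1$.
Indeed, a bounded sequence $(c_s)$ that annihilates them defines a holomorphic
function $\sum_sc_s\lambda^s$ on the open unit disc. Its zeros accumulate
inside the disc, so all $c_s$ vanish. Approximating $(1,0,0,\dots)$, we
conclude:
\begin{equation}\label{eq.dense}
\text{every $F$ lies in the closed span of }
\{R_{\lambda(z)}F:z\in\mathcal Z'\}.
\end{equation}

Fix $d\ge1$ and $\tau>0$. Put $Z_0:=\{1\}$, and let $F_1$ be the constant
function $1$. We construct disjoint finite sets $Z_1,\dots,Z_d\subset\mathcal Z$,
functions $F_z$ and complex numbers $c_a(z,z')$ such that
\begin{equation}\label{eq.cascade}
F_z(x)=\lambda(z)F_z(Tx)+\sum_{z'\in Z_{l-1}}c_{x_0}(z,z')F_{z'}(Tx)
\qquad(z\in Z_l,\ l\ge1),
\end{equation}
and such that the indicator of each cylinder of length $l$ is within $l\tau$ of
the span of $\{F_z:z\in Z_l\}$.

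Suppose that this has been done up to $l-1$. For $u\in\Sigma^{l-1}$ let $I_u$ be
the approximant of the cylinder of $u$. For $a\in\Sigma$, the function
$I(x):=1_{\{x_0=a\}}I_u(Tx)$ is within $(l-1)\tau$ of the indicator of the
cylinder of $au$. By (\ref{eq.dense}) there are finitely many $z$, not used
before, such that $I$ is within $\tau$ of the span of the functions
$F_z:=R_{\lambda(z)}I$. These satisfy equations of the form
(\ref{eq.cascade}). Doing this for each word $au$ in turn defines $Z_l$.

The functions $\varphi$ and $G$ are uniformly continuous. So, taking first $d$
large and then $\tau$ small, we find complex numbers $\zeta_z,\zeta'_z$ such
that
\begin{equation}\label{eq.targets}
\re\sum_{z\in Z_d}\zeta_zF_z\qquad\text{and}\qquad
\re\sum_{z\in Z_d}\zeta'_zF_z
\end{equation}
are within $\frac\eta4\min\varphi$ of $\varphi$ and within $\frac\eta4\min G$ of
$G$, respectively.

\medskip\noindent{\em The matrices.}
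Let $p\ge3$ be a common multiple of the orders of all $z$ used, and put
$\chi_z(i):=z^i$. Then $Q\chi_z=\lambda(z)\chi_z$. The vectors $\one$, $\chi_z$
and $\overline{\chi_z}$, for $z\in Z_1\cup\dots\cup Z_d$, are distinct
characters of $\Z/p\Z$. Define linear maps $M_a$ on $\C^p$ by
\begin{align*}
M_a\one&:=2\re\sum_{z\in Z_1}c_a(z,1)\chi_z,\\
M_a\chi_{z'}&:=\sum_{z\in Z_{l+1}}c_a(z,z')\chi_z&&(z'\in Z_l,\ 1\le l<d),\\
M_a\chi_{z'}&:=-\tfrac12\zeta_{z'}\one&&(z'\in Z_d),
\end{align*}
by $M_a\overline{\chi_{z'}}:=\overline{M_a\chi_{z'}}$, and by $M_a\chi:=0$ for
all other characters $\chi$. These maps commute with complex conjugation, so
they are real matrices. Let $J$ be the matrix with all entries $1/p$, fix
$K>p\max_{a,i,j}|M_a(i,j)|$, and put
\[
Q_a:=(1-K\eps)Q+K\eps J+\eps M_a.
\]
For $0<\eps<1/K$ all entries of $Q_a$ are positive. The matrix
$(1-K\eps)Q+K\eps J$ fixes $\one$ and multiplies $\chi_z$ by
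$(1-K\eps)\lambda(z)$.

Let $F_z^\eps$ be the bounded solutions of (\ref{eq.cascade}) with
$(1-K\eps)\lambda(z)$ in place of $\lambda(z)$, starting from $F_1^\eps=1$. By
induction on $l$ they converge uniformly to $F_z$ as $\eps\to0$. Let
$\tilde\varphi$ and $\tilde G$ be the expressions (\ref{eq.targets}) with
$F_z^\eps$ in place of $F_z$. They satisfy (\ref{eq.approx}) for small $\eps$.
Finally put
\[
h(x):=\one+\sum_{l=1}^d\eps^l\sum_{z\in Z_l}2\re\big(F_z^\eps(x)\chi_z\big),
\qquad b:=\re\sum_{z\in Z_d}\zeta'_z\overline{\chi_z}.
\]
Then (\ref{eq.near}) holds. In $Q_{x_0}h(Tx)$, the coefficient of $\chi_z$ for
$z\in Z_l$, $l\ge1$, is
\[
\eps^l(1-K\eps)\lambda(z)F_z^\eps(Tx)
+\eps\cdot\eps^{l-1}\sum_{z'\in Z_{l-1}}c_{x_0}(z,z')F_{z'}^\eps(Tx)
=\eps^lF_z^\eps(x).
\]
The coefficient of $\overline{\chi_z}$ is its conjugate, the coefficient of
$\one$ is $1-\eps^{d+1}\tilde\varphi(Tx)$, and no other character occurs. This
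proves (\ref{eq.loss}).

Extend $\langle\cdot,\cdot\rangle$ bilinearly to $\C^p$. By orthogonality of
characters, $\langle b,\chi_z\rangle=\zeta'_z/2$ for $z\in Z_d$, while
$\langle b,\one\rangle=0$ and $\langle b,\chi_z\rangle=0$ for
$z\in Z_1\cup\dots\cup Z_{d-1}$. This proves (\ref{eq.read}).
\qed

\section{Proof of lemma \ref{l.info}}
\label{app.info}

Let $p(x,y)$ be the joint probabilities, and discard values of probability
zero. Consider the matrix $M(x,y):=p(x,y)/\sqrt{p(x)p(y)}$, which is familiar
from the theory of maximal correlation \cite{Witsenhausen}. It has rank $r$, and
its operator norm is at most $1$ by the Cauchy--Schwarz inequality. So the sum
of its squared entries is at most $r$. Jensen's inequality gives
\[
\sum_{x,y}p(x,y)\log\frac{p(x,y)}{p(x)p(y)}\le\log\sum_{x,y}M(x,y)^2\le\log r.
\]
\qed

\end{document}
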